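# A Short Proof of the Memory–Sample Tradeoff for Hypothesis Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In hypothesis selection, a learner sees samples from an unknown distribution $P$ and must choose, among $n$ known distributions, one that is nearly closest to $P$ in total variation distance. Aliakbarpour, Bun, and Smith (NeurIPS 2023) showed that a streaming learner with $b$ bits of memory can do this with roughly $(n\log n)/b$ samples, for $b$ between about $\log n$ and $n$. We give a short, self-contained proof of their theorem. We keep their ladder tournament and replace their filter, which accounts for most of their proof, by a single reweighting rule: draw a pivot, double the weight of every hypothesis that beats it, rescale, and round up. The analysis consists of two telescoping sums. It also removes a $\log\log n$ factor from their bound when $b$ is close to $n$.

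## 1 Introduction

Choosing which of several models best explains the data is a basic statistical task. In *hypothesis selection*, the models are $n$ known distributions $\mathcal H=\{H_1,\dots,H_n\}$, and the data are independent samples from an unknown distribution $P$. Classical estimators find a nearly best hypothesis from $O(\log n)$ samples, whatever the size of the domain [Yat85, DL01]. They assume, however, that the samples can be stored.

Aliakbarpour, Bun, and Smith [ABS23] asked how many samples are needed when the data arrive in a stream and the learner retains only $b$ bits. Their answer nearly matches the $\Omega(n/b)$ lower bound that follows from the work of Shamir [Sha14]. This paper gives a simpler algorithm and proof for their result.

### 1.1 Main result

We work in the model of [ABS23]. The *Scheffé set* of an ordered pair $(i,j)$ is
$$S_{ij}:=\{x: H_i(x)<H_j(x)\},$$
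where $H_i(x)$ is the density of $H_i$ at $x$. The learner may advance to the next sample, ask whether the current sample lies in $S_{ij}$, or ask for the mass $H_i(S_{ij})$. Its memory is the number of bits it carries from one sample to the next.

**Definition 1.1** ([ABS23]). *An algorithm in this model is an $(\alpha,\epsilon,\delta)$-proper learner with promise if, for every $P$ and every input $\Gamma\ge\min_i\|H_i-P\|_{\mathrm{TV}}$, its output $\hat H\in\mathcal H$ satisfies $\|\hat H-P\|_{\mathrm{TV}}\le\alpha\Gamma+\epsilon$ with probability at least $1-\delta$.*

**Main theorem:** We prove the following tradeoff. Both resource bounds hold in every execution.

**Theorem 1.** *There is a constant $c$ with the following property. For every class $\mathcal H$ of $n\ge2$ distributions, every $\epsilon\in(0,1/2]$, and every integer $b$ with $c\log(n/\epsilon)\le b\le n$, there is a $(9,\epsilon,0.1)$-proper learner with promise that uses $b$ bits of memory and*
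$$s=O\left(\frac{n\log n}{b}\cdot\frac1{\epsilon^2}\log\frac1\epsilon\right)$$
*samples.*

**Remark 2.** This contains Theorem 1 of [ABS23]. That theorem assumes $c(\log n+\log((\log n)/\epsilon))\le b\le n$. It gives the same bound for $b\le n/\log\log n$, and has $\log((\log n)/\epsilon)$ in place of $\log(1/\epsilon)$ for larger $b$. The restriction $\epsilon\le1/2$ only keeps $\log(1/\epsilon)$ at least one. For larger $\epsilon$, run the learner with $\epsilon=1/2$.

### 1.2 Overview of the key ideas

In this overview, $\epsilon$ is a constant. Call a hypothesis *acceptable* if it is within about $3\Gamma$ of $P$, and let $H^*$ be a hypothesis within $\Gamma$ of $P$.

**The ladder:** The outer structure of the algorithm comes from [ABS23]. Suppose a *filter* produces an acceptable hypothesis with probability $p$. Their random ladder tournament calls it $O(1/p)$ times and finds a hypothesis within about $9\Gamma$ of $P$. The difficulty is to reach $p=\Omega(b/n)$ with $b$ bits and $O(\log n)$ samples per call.

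**The earlier filter:** The filter of [ABS23] is based on elimination. An acceptable hypothesis can eliminate $H^*$ and then lose to a very bad one. The authors therefore isolate $H^*$ by pairwise independent hashing when acceptable hypotheses are scarce, and guess at random when they are plentiful. To fit the elimination in memory, they run minimum distance estimates on groups of doubly exponentially growing sizes and store the winners by relative indices. This gives $p\approx\min(b/n,1/\sqrt n)$. A second case, with parallel filters and a batched ladder, then handles $b\gtrsim\sqrt n$.

**Reweighting instead of eliminating:** Our filter needs none of these steps. It takes a random block of $\Theta(b)$ consecutive hypotheses and gives each a weight. In each round it draws a pivot according to the weights and doubles the weight of every hypothesis that beats the pivot. It returns the pivot of a random round.

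On average, at most half of the weight beats the pivot, so the total grows by a factor of at most $3/2$. If $H^*$ is in the block, its weight almost always doubles when the pivot is unacceptable. Its share of the total cannot exceed one, so over $\Theta(\log n)$ rounds a constant fraction of the pivots must be acceptable. An acceptable hypothesis can hold back $H^*$ only by being the pivot, and pivots are what we output.

This rule is cheap for two reasons. A wrong comparison costs $H^*$ only a factor of two, so $O(1)$ samples per round suffice. Also, the gap between $3/2$ and $2$ lets us round the weights after every round, to integers that take $O(1)$ bits each on average.

### 1.3 Related work

We know of no proof of this tradeoff other than that of [ABS23]. The ladder, its rule of favoring the current winner, and the plan of feeding it filtered hypotheses are theirs. Section 3 condenses their analysis of the ladder into one recurrence. Lemma 2.1 is the standard Scheffé estimate [DL01]. We prove both in full.

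The filter adapts several known ideas. Acharya et al. [AFJ+18] combine Scheffé comparisons with random pivots in a quick-select algorithm, which discards the losers. Drawing a pivot from exponential weights and updating against it is the method of Grigoriadis and Khachiyan [GK95] for skew-symmetric games. Doubling integer weights is familiar from Clarkson's algorithm [Cla95], and the logarithmic potential is the usual one for multiplicative weights [AHK12].

Multiplicative weights have recently given fast algorithms for hypothesis selection with optimal approximation factors [Zou26, AAC+26, KST26]. These algorithms maintain at least $n$ real weights, draw samples from the hypotheses, and compare against pointwise weighted quantiles. Zou [Zou26, Section 3.2] also rounds weights up to integers, in order to sample from them, while keeping the real weights for the updates. In our filter the rounded weights are the only ones stored, which gives the memory bound.

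## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, and $\log$ has base two. We identify hypotheses with their indices and set
$$d_i:=\|H_i-P\|_{\mathrm{TV}}=\sup_S|H_i(S)-P(S)|,\qquad \eta:=\epsilon/8,\qquad \Gamma':=3\Gamma+2\eta .$$
Note that $3\Gamma'+2\eta=9\Gamma+\epsilon$. An index $i$ is *acceptable* if $d_i\le\Gamma'$. Using the promise, fix an index $i^*$ with $d_{i^*}\le\Gamma$.

### 2.2 Comparing two hypotheses

A *batch* is a sequence of fresh samples. Given a batch with empirical distribution $\hat P$, define
$$D(i,j):=\hat P(S_{ij})-H_i(S_{ij}).$$
To evaluate $D(i,j)$, the learner counts the samples that fall in $S_{ij}$ as they go by. It queries $H_i(S_{ij})$ when the value is needed and does not store it. Let $m(\delta):=\lceil\ln(2/\delta)/(2\eta^2)\rceil$.

**Lemma 2.1.** *Fix $i,j\in[n]$ and read a batch of $m(\delta)$ samples. With probability at least $1-\delta$,*
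$$d_i-2d_j-\eta\;\le\;D(i,j)\;\le\;d_i+\eta. \tag{1}$$

*Proof.* Let $S=S_{ij}$, so that $H_j(S)-H_i(S)=\|H_i-H_j\|_{\mathrm{TV}}\ge d_i-d_j$. Then
$$d_i\;\ge\;P(S)-H_i(S)\;\ge\;H_j(S)-d_j-H_i(S)\;\ge\;d_i-2d_j.$$
By Hoeffding's inequality, $|\hat P(S)-P(S)|>\eta$ with probability at most $2e^{-2m(\delta)\eta^2}\le\delta$. $\square$

## 3 Random ladder tournament

Let DRAW be a procedure that returns an index, using fresh samples and coins in each call. The ladder holds a current winner $u$ and replaces it only on evidence that $u$ is unacceptable. It stops at a random time.

---

**Algorithm 1** LADDER(DRAW, $p$)

1. Set $N\gets\lceil20/p\rceil$ and $u\gets1$. Draw $\tau$ uniformly from $\{0,\dots,N-1\}$.
2. Repeat $\tau$ times:
   - Set $r\gets$ DRAW().
   - Read a batch of $m(1/N)$ samples, counting those in $S_{ur}$.
   - If $D(u,r)>\Gamma'+\eta$, set $u\gets r$.
3. Output $H_u$.

---

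**Lemma 3.1.** *If DRAW returns an acceptable index with probability at least $p$, then the output of Algorithm 1 is within $9\Gamma+\epsilon$ of $P$ with probability at least $0.9$.*

*Proof.* For the analysis, let the loop run for $N$ steps, and let $u_t$ be the winner after $t$ steps. The algorithm outputs the hypothesis with index $u_\tau$. Put
$$g_t:=\Pr[d_{u_t}\le\Gamma'],\qquad f_t:=\Pr[d_{u_t}>3\Gamma'+2\eta].$$

Let $r$ be the challenger in step $t+1$. Except with probability $1/N$, inequality (1) holds for the pair $(u_t,r)$. When it does, $u_{t+1}$ is acceptable in each of two disjoint cases:

- If $u_t$ is acceptable, then $D(u_t,r)\le\Gamma'+\eta$, so $u_t$ stays.
- If $d_{u_t}>3\Gamma'+2\eta$ and $r$ is acceptable, then $D(u_t,r)\ge d_{u_t}-2\Gamma'-\eta>\Gamma'+\eta$, so $r$ takes over.

Since $r$ is independent of $u_t$, we obtain
$$g_{t+1}\ge g_t+pf_t-1/N .$$
Summing over $t=0,\dots,N-1$ gives $p\sum_tf_t\le g_N-g_0+1\le2$. The failure probability is therefore $\frac1N\sum_tf_t\le 2/(pN)\le0.1$. $\square$

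## 4 Main result

We now construct the filter and use it as DRAW.

### 4.1 Filtering by reweighting

The input to the filter is a *block*, meaning a nonempty interval $B\subseteq[n]$.

---

**Algorithm 2** FILTER($B$)

1. Set $T\gets\lceil10\log n\rceil$ and $w_i\gets1$ for all $i\in B$. Draw $\tau$ uniformly from $[T]$.
2. Repeat $\tau$ times:
   - Draw a pivot $v\in B$ with probability proportional to $w_v$.
   - Read one batch of $m(1/40)$ samples, counting those in $S_{iv}$ and in $S_{vi}$ for every $i\in B$.
   - Double $w_i$ for every $i\in B$ with $D(i,v)<D(v,i)$.
   - Set $Z\gets\sum_{i\in B}w_i$. Then set $w_i\gets\lceil 9|B|\,w_i/Z\rceil$ for every $i\in B$.
3. Return the last pivot.

---

**Lemma 4.1.** *Algorithm 2 uses $O((\log n)/\epsilon^2)$ samples and $O(|B|\log(1/\epsilon)+\log n)$ bits of memory. If $i^*\in B$, it returns an acceptable index with probability at least $0.1$.*

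*Proof.* **Samples and memory:** There are at most $T$ batches, each of $O(1/\epsilon^2)$ samples. The weights are positive integers. Rounding up adds less than one to each, so they sum to at most $10|B|$ after every round, and to $O(|B|)$ at all times. Written in order, in unary with separators, they occupy $O(|B|)$ bits. The $2|B|$ counts and the position within the batch take $O(|B|\log(1/\epsilon))$ bits. The endpoints of $B$, the pivot, $Z$, and the remaining loop variables take $O(\log n)$ bits.

**Correctness:** For the analysis, let the loop run for $T$ rounds. Let $\pi_t$ be the weight vector after $t-1$ rounds, normalized to sum to one. Let $v_t\sim\pi_t$ be the pivot of round $t$, and let $a_t$ be the probability that $v_t$ is acceptable. The algorithm returns $v_\tau$, so we must show that $\frac1T\sum_ta_t\ge0.1$.

Say that $i$ *beats* $j$ in round $t$ if $D(i,j)<D(j,i)$ on that round's batch. This relation is defined for all pairs, although the algorithm evaluates it only against the pivot. Let $\beta_t$ be the $\pi_t$-mass of the indices that beat $v_t$. Let $X_t$ be the indicator that $i^*$ beats $v_t$. Given the earlier rounds, the pivot and the batch are independent, so we may condition on either one.

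First condition on the earlier rounds and the batch. No index beats itself, and no two indices beat each other. The conditional mean of $\beta_t$ is thus $\sum_{i,j}\pi_t(i)\pi_t(j)\mathbb 1[i\text{ beats }j]\le1/2$. By Jensen's inequality,
$$\mathbf E[\log(1+\beta_t)]\le\log(3/2). \tag{2}$$

Next condition on the earlier rounds and the pivot, and suppose $d_{v_t}>\Gamma'=3\Gamma+2\eta$. Apply Lemma 2.1 to $(i^*,v_t)$ and to $(v_t,i^*)$. With probability at least $0.95$,
$$D(i^*,v_t)\le\Gamma+\eta<d_{v_t}-2\Gamma-\eta\le D(v_t,i^*),$$
in which case $i^*$ beats $v_t$. Hence
$$\mathbf E[X_t]\ge0.95(1-a_t)\ge0.95-a_t. \tag{3}$$

After the doubling, $i^*$ holds a fraction $\pi_t(i^*)2^{X_t}/(1+\beta_t)$ of the weight. Its rounded weight is at least $9|B|$ times this fraction, and the rounded total is at most $10|B|$. Therefore
$$\pi_{t+1}(i^*)\ge\frac9{10}\cdot\frac{2^{X_t}}{1+\beta_t}\cdot\pi_t(i^*).$$
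Take logarithms and expectations. By (2), (3), and $\log(5/3)<0.75$,
$$\mathbf E[\log\pi_{t+1}(i^*)]-\mathbf E[\log\pi_t(i^*)]\;\ge\;0.95-a_t-\log\frac53\;\ge\;0.2-a_t.$$
Now sum over $t\in[T]$. Since $\pi_1(i^*)\ge1/n$ and $\pi_{T+1}(i^*)\le1$, the left side sums to at most $\log n\le0.1\,T$. It follows that $\frac1T\sum_ta_t\ge0.1$. $\square$

### 4.2 Putting everything together

*Proof of Theorem 1.* Let $k\in[n]$ be a parameter, and split $[n]$ into $M=\lceil n/k\rceil$ consecutive blocks of length $k$, the last possibly shorter. Let DRAW run Algorithm 2 on a uniformly random block. The learner is Algorithm 1 with this procedure and $p=1/(10M)$. Thus $N=200M\le200n$.

**Correctness:** The random block contains $i^*$ with probability $1/M$. By Lemma 4.1, DRAW returns an acceptable index with probability at least $p$. By Lemma 3.1, we have a $(9,\epsilon,0.1)$-proper learner with promise.

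**Memory usage:** All calls to the filter reuse the same space. The ladder adds a constant number of indices and counters, each of $O(\log n+\log(1/\epsilon))$ bits. The total is at most $C(k\log(1/\epsilon)+\log n)$ for an absolute constant $C\ge1$. Choose
$$c:=2C,\qquad k:=\left\lfloor\frac{b}{c\log(1/\epsilon)}\right\rfloor .$$
Since $c\log(n/\epsilon)\le b\le n$, we have $1\le k\le n$, and the memory is at most $b/2+b/2=b$.

**Sample complexity:** Each step of the ladder uses $O((\log n)/\epsilon^2)$ samples in the filter and $m(1/N)=O((\log n)/\epsilon^2)$ samples in the comparison. The number of steps is less than $N=O(n/k)=O((n/b)\log(1/\epsilon))$. Altogether,
$$s=O\left(\frac{n\log n}{b}\cdot\frac1{\epsilon^2}\log\frac1\epsilon\right).\qquad\square$$
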